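\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsfonts,amsmath}

\title{A short proof of the compositional error bounds for
  floating-point linear filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\eps}{\varepsilon}
\newcommand{\ring}{\mathbb{Q}[z]_{(z)}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\maketitle

\begin{abstract}
Monniaux showed that a linear filter computed in fixed- or floating-point
arithmetic can be summarized, block by block and effectively, by rational
transfer functions and an affine error bound. The assumptions are that
there is no overflow and that each feedback loop is stable and satisfies a
small-gain condition. We derive the serial rule, the feedback rule and the
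computability of the required norms from one elementary inequality, which
we prove. No polynomial root has to be located. The published coefficients
of the reset values are too small in general; we prove the corrected ones.
\end{abstract}

\section{Introduction}
A static analyzer that certifies a control program needs bounds that hold
for every input and for executions of any length. Recursive filters make
this difficult. Their roundoff errors are fed back into the computation,
and in floating-point arithmetic the size of each new error depends on the
very values that one is trying to bound. Since large filters are assembled
from small ones, one also wants to analyze each component once and reuse
the result.

Monniaux \cite{Mon05,Mon07} solved this problem for linear filters. He
attaches to each filter a \emph{summary}, made of its Z-transform and of an
affine bound on the roundoff error. He gives rules for composing summaries,
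and he shows how to compute sound bounds on the constants in these rules.
The result is spread over Sections 4, 5, 7 and~8 of \cite{Mon07}; we collect
it as Theorem~\ref{thm:main}.

\subsection{Contributions of the article}
The original proof has three separate analytic parts. Serial composition is
handled by a chain of inequalities. Feedback is handled by a recurrence on
time and a fixed point theorem. The constants involve $1$-norms of rational
power series, and these are bounded through the poles: this takes a
stability criterion from complex analysis, a factorization of the
denominator, an approximate root finder, and an inclusion theorem
\cite{Rump} to certify the roots.

We replace all three parts by Lemma~\ref{lem:main}, whose proof takes one
displayed line. Two observations make this possible.
\begin{itemize}
\item Serial composition and feedback are both linear systems $X=MX+B$,
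  which the implementation solves up to a residual bounded in terms of its
  own solution.
\item A stable rational series is itself such an inexact solution, the exact
  solution being a \emph{polynomial}. The inequality that bounds roundoff
  errors therefore also computes the norms that occur in it.
\end{itemize}
Apart from the triangle inequality, the proof uses only Cramer's rule,
B\'ezout's identity and basic facts on matrices of spectral radius less
than~$1$. The lemma is a classical kind of perturbation estimate
(see Sect.~\ref{part:related}); our contribution is the reduction of the
whole theorem to it.

We keep the hypotheses of \cite{Mon07}: no overflow, finite norms, and a
spectral radius condition on each loop. We obtain the same coefficients for
the inputs and the same constant term. Our coefficients for the reset values
are larger than the published ones, which fail on a filter with a single
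multiplication (Sect.~\ref{part:reset}).

\subsection{An introductory example}
Consider $o_k=i_k+\beta o_{k-1}$, with $|\beta|<1$ and a null initial state.
The computed values $\tilde o_k$ obey the same recurrence up to a residual,
say of magnitude at most $e|\tilde o_{k-1}|+c$. The error $\tilde o-o$ is
the response of the ideal filter to this residual, and that filter amplifies
magnitudes by at most $a=1/(1-|\beta|)$. Fix a time $t$, and let $d$ and $m$
be the maxima of $|\tilde o_k-o_k|$ and $|o_k|$ over $k\le t$. Then
\[
  d\le a\,\bigl(e(d+m)+c\bigr).
\]
Since $d$ is finite, we may solve for it: if $ae<1$, then
$d\le a(em+c)/(1-ae)$. Lemma~\ref{lem:main} is this computation with
matrices.

\section{Linear filters}
In this section, we fix the notations and recall the model of \cite{Mon07}.

\subsection{Streams as formal power series}
A real stream $(x_k)_{k\ge0}$ is identified with the formal series
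$X=\sum_k x_kz^k$, so that a unit delay is a product by $z$. We write
$\|X\|_1=\sum_k|x_k|$ and $\|X\|_\infty=\sup_k|x_k|$. Applied to each entry
of a matrix $M$, these norms give matrices $N_1(M)$ and $N_\infty(M)$. We say
that $M$ is \emph{stable} if $N_1(M)$ is finite. Sums and products of stable
matrices are stable, because $\|fg\|_1\le\|f\|_1\|g\|_1$.

The series $P/Q$, where $P,Q\in\mathbb{Q}[z]$ and $Q(0)\neq0$, form a ring
$\ring$. Its units are the elements that do not vanish at~$0$.

For $t\in\mathbb{N}$, we call \emph{truncated norm} either of the seminorms
\[
  |X|_t=\max_{k\le t}|x_k|
  \qquad\text{and}\qquad
  \sum_{k\le t}|x_k| .
\]
A truncated norm $\nu$ is finite on every stream. It ignores the terms of
degree above $t$, and $\nu(zX)\le\nu(X)$. Hence
$\nu(fX)\le\sum_{k\le t}|f_k|\,\nu(z^kX)\le\|f\|_1\nu(X)$ for stable $f$.
For a stable matrix $M$ and a vector of streams $X$, this gives
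\begin{equation}\label{eq:gain}
  \nu(MX)\le N_1(M)\,\nu(X).
\end{equation}
Here and below, truncated norms, absolute values and inequalities are taken
entry by entry.

\subsection{Notion of filters}
A filter maps a vector $I$ of input streams and a real vector $R$ of reset
values to a vector of output streams. The \emph{basic blocks} are addition,
multiplication by a rational constant, delay by $n$ ticks with a null initial
state, unit delay initialized with a reset value, and wiring (which copies,
permutes or discards streams). \emph{Filters} are obtained from them by
parallel composition, serial composition and feedback. In the last
construction, the $n$ outputs of a filter are returned to its last $n$ inputs
through unit delays with a null initial state.

These constructions make sense for arbitrary \emph{causal} components, that
is, components whose output at time $t$ does not depend on later inputs. They
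preserve causality: in a loop, the delays let us determine the output one
tick at a time.

\subsection{Precision of the operations}
The \emph{ideal} output of a filter is computed over the reals. For the
\emph{computed} output $\tilde O$, each addition or multiplication whose
exact result is $x$ returns some $\tilde x$ such that
\begin{equation}\label{eq:round}
  |\tilde x-x|\le u|x|+\eta .
\end{equation}
The rational constants $u,\eta\ge0$ may vary from block to block. This
covers floating-point arithmetic with underflow, and fixed-point arithmetic
($u=0$). As in \cite{Mon07}, overflow is outside the model.

\section{Compositional semantics}\label{part:rules}
We now give the rules and state the theorem.

\subsection{Constraint on the errors}
A \emph{summary} consists of two matrices $T$, $D$ over $\ring$ and a
nonnegative real matrix $\eps=\mat{\eps_T&\eps_D&\eps_a}$. It is
\emph{sound} for a causal component if, for all $I$, $R$ and $t$,
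\begin{equation}\label{eq:sound}
  |\tilde O-TI-DR|_t\le\eps_T|I|_t+\eps_D|R|+\eps_a=\eps\,v_t,
  \qquad v_t=\mat{|I|_t\\ |R|\\ 1}.
\end{equation}
The constraint in \cite{Mon07} has $N_\infty$ in place of $|\cdot|_t$, for
bounded inputs. The two forms are equivalent: in one direction let
$t\to\infty$; in the other, set the inputs to zero after time $t$ and use
causality.

We put $\Gamma=\mat{N_1(T)&N_\infty(D)&0}$. When this matrix is finite,
\eqref{eq:gain} gives
\begin{equation}\label{eq:Gamma}
  |TI+DR|_t\le\Gamma v_t .
\end{equation}
Superscripts will indicate the component to which a quantity belongs.

\subsection{The rules}
\begin{description}
\item[Basic blocks.] Addition has $T=\mat{1&1}$, $\eps_T=\mat{u&u}$,
  $\eps_a=\eta$. Multiplication by $k$ has $T=k$, $\eps_T=|k|u$,
  $\eps_a=\eta$. The delay by $n$ ticks has $T=z^n$; the initialized delay
  has $T=z$, $D=1$. For a wiring, $T$ is its matrix of zeroes and ones.
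  Everything else is null.

\item[Parallel composition.] The matrices $T$, $D$, $\eps_T$, $\eps_D$ are
  assembled block-diagonally, and the vectors $\eps_a$ are stacked.

\item[Serial composition] of $F$, then $G$. With $L=N_1(T^G)+\eps_T^G$,
  \begin{equation}\label{eq:serial}
  \begin{gathered}
    T=T^GT^F,\qquad D=\mat{T^GD^F&D^G},\\
    \eps_T=L\eps_T^F+\eps_T^GN_1(T^F),\qquad
    \eps_a=L\eps_a^F+\eps_a^G,\\
    \eps_D=\mat{L\eps_D^F+\eps_T^GN_\infty(D^F)&\quad\eps_D^G}.
  \end{gathered}
  \end{equation}

\item[Feedback] around $F$. Split $T^F=\mat{T_I&T_O}$ and
  $\eps_T^F=\mat{\eps_I&\eps_O}$ between the external inputs and the
  returned ones. With $S=(\Id-zT_O)^{-1}$, $A=N_1(S)$ and $K=A\eps_O$,
  \begin{equation}\label{eq:feedback}
  \begin{gathered}
    T=ST_I,\qquad D=SD^F,\\
    \eps=(\Id-K)^{-1}A
      \left(\mat{\eps_I&\eps_D^F&\eps_a^F}+\eps_O\Gamma\right).
  \end{gathered}
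  \end{equation}
  Here $\Gamma$ is formed from the new $T$ and $D$.
\end{description}

We call a filter \emph{admissible} if, at each of its loops, $S$ is stable
and the spectral radius $\rho(K)$ is less than~$1$.

\begin{thm}[Monniaux, with corrected $\eps_D$]\label{thm:main}
Assume the rounding model \eqref{eq:round}.
\begin{enumerate}
\item[(a)] For every filter, the rules define matrices $T$ and $D$ over
  $\ring$, and the ideal output is $TI+DR$.
\item[(b)] Each composition rule turns sound summaries of causal components
  into a sound summary, provided that the norms in the rule are finite and,
  for feedback, that $\rho(K)<1$. The rules give a sound summary
  $(T,D,\eps)$ of every admissible filter.
\item[(c)] Given an admissible filter, one can compute, with rational
  arithmetic only, $T$, $D$ and a sequence of rational matrices $\eps'$
  converging to $\eps$ such that every $(T,D,\eps')$ is sound.
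\end{enumerate}
\end{thm}

By \eqref{eq:Gamma}, the computed output of an admissible filter is then
bounded by $|\tilde O|_t\le(\Gamma+\eps)v_t$. We prove (a) and (b) in
Sect.~\ref{part:soundness}, and (c) in Sect.~\ref{part:norms}.

\section{Soundness of the rules}\label{part:soundness}

\subsection{Inexact solutions of linear systems}
\begin{lem}\label{lem:main}
Let $M$ be a square matrix of series such that $\Id-M$ has a stable inverse
$S$. Let $A\ge N_1(S)$ and $E\ge0$ be real matrices such that $\Id-AE$ has a
nonnegative inverse. Let $\nu$ be a truncated norm and $c$ a real vector. If
\[
  X=MX+B,\qquad \tilde X=M\tilde X+B+C,\qquad \nu(C)\le E\,\nu(\tilde X)+c,
\]
then
\[
  \nu(\tilde X-X)\le(\Id-AE)^{-1}A\,\bigl(E\,\nu(X)+c\bigr).
\]
\end{lem}

\begin{proof}
Subtracting the two equations gives $\tilde X-X=SC$. By \eqref{eq:gain} and
the triangle inequality, the finite vector $d=\nu(\tilde X-X)$ satisfies
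\[
  d\le A\,\nu(C)\le AE\,d+A\bigl(E\,\nu(X)+c\bigr).
\]
Subtract $AE\,d$ and multiply by the nonnegative matrix $(\Id-AE)^{-1}$.
\end{proof}

We now go through the rules. For the basic blocks, (a) is clear and
soundness is \eqref{eq:round}. For parallel composition, one writes the
equations and inequalities of the two components one above the other.

\subsection{Serial composition}
Let $Y$ be the output of $F$ and $O$ that of $G$. The equations
$Y=T^FI+D^FR^F$ and $O=T^GY+D^GR^G$ read $X=MX+B$, with
\[
  X=\mat{Y\\O},\qquad M=\mat{0&0\\T^G&0},\qquad
  B=\mat{T^FI+D^FR^F\\D^GR^G}.
\]
The product of any two matrices shaped like $M$ is null. Thus $S=\Id+M$, and
$X=SB$ gives the $T$ and $D$ of \eqref{eq:serial}.

Let $\tilde X$ be the pair of computed outputs. The soundness of the two
summaries says that $C=\tilde X-M\tilde X-B$ satisfies
$|C|_t\le E|\tilde X|_t+c$, with
\[
  E=\mat{0&0\\ \eps_T^G&0},\qquad
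  c=\mat{\eps^Fv_t^F\\ \eps_D^G|R^G|+\eps_a^G}.
\]
Take $A=\Id+N_1(M)$. Then $AE=E$, $(\Id-AE)^{-1}=\Id+E\ge0$, and
\[
  (\Id-AE)^{-1}A=\Id+N_1(M)+E=\mat{\Id&0\\L&\Id}.
\]
Since $|Y|_t\le\Gamma^Fv_t^F$, the lower block of Lemma~\ref{lem:main} gives
\[
  |\tilde O-O|_t\le
  (L\eps^F+\eps_T^G\Gamma^F)\,v_t^F+\eps_D^G|R^G|+\eps_a^G ,
\]
which is \eqref{eq:serial}.

\subsection{Feedback loops}
The equation of the loop is $O=MO+B$, with $M=zT_O$ and $B=T_II+D^FR$. The
determinant of $\Id-M$ equals $1$ at $z=0$, so it is a unit of $\ring$. By
Cramer's rule, $S$ exists and has its entries in $\ring$. Then $O=SB$ gives
the $T$ and $D$ of \eqref{eq:feedback}.

In the computed run, $F$ receives the inputs $(I,z\tilde O)$, and
$|z\tilde O|_t\le|\tilde O|_t$. So $C=\tilde O-M\tilde O-B$ satisfies
$|C|_t\le E|\tilde O|_t+c$, with
\[
  E=\eps_O,\qquad c=\mat{\eps_I&\eps_D^F&\eps_a^F}v_t .
\]
Here $AE=K$, and $(\Id-K)^{-1}=\sum_jK^j\ge0$ because $\rho(K)<1$.
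Lemma~\ref{lem:main} and $|O|_t\le\Gamma v_t$ give \eqref{eq:feedback}.

The computations of $T$ and $D$ used no norms, so (a) follows by induction
on the construction of the filter. In an admissible filter, every $T$ and $D$
is obtained by sums and products from polynomials and from the stable
matrices $S$. All the norms in the rules are therefore finite, and the same
induction completes the proof of~(b).\qed

\section{Bounding the norms of rational functions}\label{part:norms}
It remains to compute the constants. We do so by applying
Lemma~\ref{lem:main} once more, with $M=0$.

\subsection{Polynomial approximations}
\begin{cor}\label{cor:norm}
Let $f=P/Q$, where $P$, $Q$ are polynomials and $Q(0)\ne0$. If $V$ is a
polynomial such that $w=\|1-QV\|_1<1$, then $f$ is stable and
\[
  \|f-PV\|_1\le\delta,\qquad\text{where }\delta=\frac{w}{1-w}\,\|PV\|_1 .
\]
Conversely, suppose that $f$ is stable and that $P$, $Q$ are coprime. If $V$
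consists of the first $n$ terms of $1/Q$, then $w\to0$ and $\delta\to0$ as
$n\to\infty$.
\end{cor}

\begin{proof}
We have $f=PV+(1-QV)f$. Apply Lemma~\ref{lem:main} with $M=0$, $A=1$,
$X=B=PV$, $\tilde X=f$, $E=w$, $c=0$ and the truncated norm
$\sum_{k\le t}|x_k|$. Then let $t\to\infty$.

For the converse, take polynomials $a$, $b$ with $aP+bQ=1$. Then $1/Q=af+b$
is stable. Hence $w\le\|Q\|_1\|1/Q-V\|_1\to0$, while
$\|PV\|_1\le\|P\|_1\|1/Q\|_1$ stays bounded.
\end{proof}

Both $\|f\|_1$ and $\|f\|_\infty$ lie within $\delta$ of the corresponding
norm of the polynomial $PV$. For a stable $f\in\ring$, we thus obtain
rational upper bounds of any prescribed accuracy: reduce the fraction by
Euclid's algorithm, and increase $n$ until $w<1$ and $\delta$ is small
enough.

\subsection{Evaluation of the rules}
We can now prove (c). Compute all the matrices $T$, $D$ and $S$ exactly. For
$p=1,2,\dots$, replace each norm in the rules by a rational upper bound that
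is accurate to $2^{-p}$, and evaluate the rules over $\mathbb{Q}$. At each
loop, test whether $\Id-K$ has a nonnegative inverse. If all the tests
succeed, output the resulting matrix $\eps'$.

Every output is sound. Indeed, Sect.~\ref{part:soundness} uses the norms only
through $A\ge N_1(S)$ and \eqref{eq:Gamma}, which remain true for upper
bounds, and it uses $\rho(K)<1$ only to obtain the property that we test.

The condition $\rho(K)<1$ is open, and the rules are continuous in the norms
and the error matrices wherever it holds. By induction on the construction of
the filter, all the tests succeed for large $p$, and $\eps'\to\eps$. This
completes the proof of Theorem~\ref{thm:main}.\qed

\section{Numerical considerations}
Exact fractions may become long. The two remedies proposed in \cite{Mon07}
remain available.

\subsection{Interval arithmetic}
The first half of Corollary~\ref{cor:norm} holds for any polynomial $V$. One
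may therefore find $V$ by an unverified floating-point computation, and use
intervals only for the products $QV$ and $PV$ and the resulting bounds. No
interval is propagated through a recurrence. The same check applies when the
coefficients of $P$ and $Q$ are themselves given by intervals.

\subsection{Shorter coefficients; nonlinear elements}
Let $T=P/(1-Q)$ and $T^\sharp=P^\sharp/(1-Q^\sharp)$, for polynomials with
$Q(0)=Q^\sharp(0)=0$. Put $a=\|1/(1-Q^\sharp)\|_1$ and $e=\|Q-Q^\sharp\|_1$,
and suppose that $a$ is finite and $ae<1$. Lemma~\ref{lem:main}, with
$\tilde X=TI$, $M=Q^\sharp$, $B=P^\sharp I$ and
$C=(Q-Q^\sharp)\tilde X+(P-P^\sharp)I$, gives
\[
  |TI-T^\sharp I|_t\le
  \frac{a}{1-ae}\left(e\|T^\sharp\|_1+\|P-P^\sharp\|_1\right)|I|_t .
\]
An entry $T$ of a sound summary may thus be replaced by $T^\sharp$, if this
factor is added to the matching entry of $\eps_T$. This recovers the
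approximation scheme of \cite[\S7.5]{Mon07}. Nonlinear causal components need
no further argument: Theorem~\ref{thm:main}(b) applies to them as soon as
they satisfy \eqref{eq:sound}.

\section{Case studies}

\subsection{A second order denominator}
The polynomial $Q=1-1.5z+0.7z^2$ is, up to a constant factor, the denominator
of \texttt{filter1} in \cite[\S9.2]{Mon07}. The first six terms of $1/Q$ are
\[
  V=1+1.5z+1.55z^2+1.275z^3+0.8275z^4+0.34875z^5,
\]
and $QV=1+0.056125z^6+0.244125z^7$. So $w=0.30025$. This one product shows
that $1/Q$ is stable and that
\[
  \|1/Q\|_1\le\frac{\|V\|_1}{1-w}=\frac{6.50125}{0.69975}<9.3 .
\]

\subsection{The coefficients of the reset values}\label{part:reset}
The serial rule printed in \cite[\S7.3]{Mon07} lacks the term
$\eps_T^GN_\infty(D^F)$ of \eqref{eq:serial}. The feedback rule printed in
\cite[\S7.4]{Mon07} has $\eps_D=(\Id-K)^{-1}\eps_D^F$, whereas
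\eqref{eq:feedback} gives
\[
  \eps_D=(\Id-K)^{-1}A\bigl(\eps_D^F+\eps_ON_\infty(D)\bigr).
\]
Neither printed formula is sound.

Let $F$ be the initialized delay and $G$ the multiplication by $k$, in IEEE
double precision with rounding to nearest and $\eta=2^{-1074}$. The printed
serial rule gives $\eps_D=0$ and $\eps_a=\eta$, so for $I=0$ it bounds the
error by $\eta$. Take $k=R=1+2^{-52}$. The ideal output at time $0$ is
$1+2^{-51}+2^{-104}$, the computed one is $1+2^{-51}$, and the error is
$2^{-104}>\eta$.

For feedback, put the same two blocks in parallel. Return the output of the
delay to the input of the multiplier, and return the output of the multiplier
to a discarded input. The printed rule gives $\eps_D=0$ and bounds the error
on the second output by $\eta$ when $I=0$. The error $2^{-104}$ now occurs at
time~$1$.

The correction does not affect $T$, $D$, $\eps_T$, $\eps_a$ or $K$. In
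particular, it changes nothing when the reset values are null.

\section{Related works}\label{part:related}
The model, the rules (up to the above correction) and the identity
$\tilde O-O=SC$ for a loop all come from Monniaux \cite{Mon05,Mon07}. Before
him, Sandberg \cite{Sandberg} gave a deterministic mean square bound on the
floating-point error of a recursive filter, and Feret \cite{Feret} designed
abstract domains for filters of first and second order.

The argument of Lemma~\ref{lem:main} is that of the Bauer--Skeel bound for
perturbed linear systems \cite{Bauer,Skeel}, with norms of streams in place
of absolute values. In control theory it is the small-gain argument. The use
of truncated norms is standard there \cite{Zames}, and the spectral radius of
a matrix of $1$-norms is the robustness criterion of Khammash and Pearson
\cite{KP}.

Hilaire and Lopez \cite{HL} describe a fixed-point implementation as the
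ideal filter plus an error filter, whose output they bound by a $1$-norm.
This approach was applied to data-flow graphs in \cite{HVR} and formalized in
\cite{GBH}. It corresponds to the case $E=0$ of Lemma~\ref{lem:main}, in
which the residual is bounded beforehand. Mezzarobba \cite{Mezzarobba}
studies rounding errors in linear recurrences through generating series. We
know of no proof of the compositional floating-point statement other than
Monniaux's.

To compute $1$-norms, Balakrishnan and Boyd \cite{BB} bound the tail of the
series with Hankel singular values, and Volkova, Hilaire and Lauter
\cite{VHL} use an eigendecomposition in multiple precision.
Corollary~\ref{cor:norm} needs no spectral data. Its inequality is the usual
residual estimate for an approximate inverse, and is akin to the familiar
test that some power of a transition matrix has norm less than~$1$. Ratios of
the form $\|PV\|_1/(1-w)$ also appear as the ``equalized performance'' of
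Blanchini and Sznaier \cite{BS}. We claim no novelty for the inequality
itself.

\section{Conclusions}
For filters whose loops are stable and satisfy $\rho(K)<1$, and in the
absence of overflow, one estimate on inexact solutions of $X=MX+B$ yields
both the composition rules and a way to evaluate them. Poles play no role, so
repeated or clustered poles need no special treatment. We have not
implemented the procedure of Sect.~\ref{part:norms}, and we make no claim
about its running time compared with that of methods based on roots.

\begin{thebibliography}{99}

\bibitem{BB}
V.~Balakrishnan and S.~Boyd.
\newblock On computing the worst-case peak gain of linear systems.
\newblock {\em Systems \& Control Letters}, 19(4):265--269, 1992.

\bibitem{Bauer}
F.~L. Bauer.
\newblock Genauigkeitsfragen bei der L\"osung linearer Gleichungssysteme.
\newblock {\em Z. Angew. Math. Mech.}, 46:409--421, 1966.

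\bibitem{BS}
F.~Blanchini and M.~Sznaier.
\newblock A convex optimization approach to fixed-order controller design for
  disturbance rejection in SISO systems.
\newblock {\em IEEE Trans. Automatic Control}, 45(4):784--789, 2000.

\bibitem{Feret}
J.~Feret.
\newblock Static analysis of digital filters.
\newblock In {\em ESOP}, LNCS 2986. Springer, 2004.

\bibitem{GBH}
D.~Gallois-Wong, S.~Boldo, and T.~Hilaire.
\newblock A Coq formalization of digital filters.
\newblock In {\em Intelligent Computer Mathematics (CICM)}. Springer, 2018.

\bibitem{HL}
T.~Hilaire and B.~Lopez.
\newblock Reliable implementation of linear filters with fixed-point
  arithmetic.
\newblock In {\em IEEE SiPS}, pages 401--406, 2013.

\bibitem{HVR}
T.~Hilaire, A.~Volkova, and M.~Ravoson.
\newblock Reliable fixed-point implementation of linear data-flows.
\newblock In {\em IEEE SiPS}, 2016.

\bibitem{KP}
M.~Khammash and J.~B. Pearson.
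\newblock Performance robustness of discrete-time systems with structured
  uncertainty.
\newblock {\em IEEE Trans. Automatic Control}, 36(4):398--412, 1991.

\bibitem{Mezzarobba}
M.~Mezzarobba.
\newblock Rounding error analysis of linear recurrences using generating
  series.
\newblock arXiv:2011.00827, 2020.

\bibitem{Mon05}
D.~Monniaux.
\newblock Compositional analysis of floating-point linear numerical filters.
\newblock In {\em CAV}, LNCS 3576, pages 199--212. Springer, 2005.

\bibitem{Mon07}
D.~Monniaux.
\newblock Applying the Z-transform for the static analysis of floating-point
  numerical filters.
\newblock arXiv:0706.0252, 2007.

\bibitem{Rump}
S.~M. Rump.
\newblock Ten methods to bound multiple roots of polynomials.
\newblock {\em J. Comput. Appl. Math.}, 156(2):403--432, 2003.

\bibitem{Sandberg}
I.~W. Sandberg.
\newblock Floating-point-roundoff accumulation in digital-filter
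  realizations.
\newblock {\em Bell System Technical J.}, 46(8):1775--1791, 1967.

\bibitem{Skeel}
R.~D. Skeel.
\newblock Scaling for numerical stability in Gaussian elimination.
\newblock {\em J. ACM}, 26(3):494--526, 1979.

\bibitem{VHL}
A.~Volkova, T.~Hilaire, and C.~Lauter.
\newblock Reliable evaluation of the worst-case peak gain matrix in multiple
  precision.
\newblock In {\em IEEE ARITH 22}, pages 96--103, 2015.

\bibitem{Zames}
G.~Zames.
\newblock On the input-output stability of time-varying nonlinear feedback
  systems, part~I.
\newblock {\em IEEE Trans. Automatic Control}, 11(2):228--238, 1966.

\end{thebibliography}
\end{document}
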